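\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\maj}{3-\textsc{Majority}\xspace}
\newcommand{\twochoice}{2-\textsc{Choices}\xspace}
\newcommand{\voter}{\textsc{Voter}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Two Colors at a Time: A Short Proof of the Gap between\\
3-Majority and 2-Choices on the Complete Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two synchronous consensus processes on the complete graph with $n$
nodes. In \twochoice, a node looks at two random nodes and takes over their
color if it is the same. In \maj, it looks at three and takes the most frequent
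color, breaking ties at random. Berenbrink, Clementi, Els\"asser, Kling,
Mallmann-Trenn, and Natale showed that, with high probability, \maj reaches
consensus from any configuration in $O(n^{3/4}\log^{7/8}n)$ rounds, whereas
\twochoice needs $\Omega(n/\log n)$ rounds if every color starts with
$O(\log n)$ nodes.

We give a short, self-contained proof of this theorem, with the better upper
bound $O(n^{2/3}\log n)$. Fix two colors, and let $S$ be the share of the larger
one in their joint support. In \emph{every} configuration, a round of \maj
shrinks $1-S^2$ in expectation by a factor $1-\Omega(n^{-2/3})$. A union bound
over the pairs of colors finishes the proof of the upper bound. It needs only the
second and fourth moments of a binomial variable, and uses no phases, couplings,
or concentration inequalities. In an appendix, one more term in the potential
improves the bound to $O(\sqrt n\log^{3/2}n)$.
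\end{abstract}

\section{Introduction}

In a \emph{consensus process}, each of $n$ anonymous nodes holds an opinion, or
\emph{color}. In every round, all nodes simultaneously sample a few nodes
uniformly at random and revise their colors by a common \emph{update rule}. The
question is how long it takes until only one color is left. We are concerned with
two rules.
\begin{itemize}
\item \twochoice: Draw two samples. Switch to their color if they agree, and do
      nothing if they disagree.
\item \maj: Draw three samples. Switch to a color that occurs at least twice
      among them. If there is none, switch to the color of a uniformly chosen
      sample.
\end{itemize}
The two rules produce the same expected configuration after one round.
Nevertheless, Berenbrink et al.~\cite{BCEKMN17} proved that their consensus times
differ by a polynomial factor when all colors start small.

The hard part of this separation is a sublinear bound for \maj that holds for any
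number of colors and without an initial bias. The proofs we know of first wait
until some color is large, and then use concentration bounds to follow the large
colors. We show that neither step is needed. It suffices to look at two colors
for one round, however small they are and whatever the other colors look like.

\subsection{Related Work}

We restrict this overview to the separation and its proofs. Time bounds refer to
the complete graph and hold with high probability.

\paragraph{\voter}
In this process, each node copies a single sample. Using the duality with
coalescing random walks, the authors of~\cite{BCEKMN17} show that at most $k$
colors survive $O((n/k)\log n)$ rounds. They carry this bound over to \maj by a
coupling, whose existence they obtain from majorization theory and Strassen's
theorem.

\paragraph{\twochoice}
The $\Omega(n/\log n)$ lower bound of~\cite{BCEKMN17} rests on the fact that a
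small color is rarely sampled twice by the same node. It is tight up to
logarithmic factors: Shimizu and Shiraga~\cite{SS25} prove that $O(n\log^3 n)$
rounds suffice from any configuration.

\paragraph{\maj}
Becchetti et al.~\cite{BCNPST14} treat configurations with a sufficient bias.
Without a bias, $\tilde O(k^3)$ rounds suffice for $k\le n^{1/3-\varepsilon}$
colors~\cite{BCNPT16}. The $O(n^{3/4}\log^{7/8}n)$ bound of~\cite{BCEKMN17}
applies this result after the \voter phase. Ghaffari and Lengler~\cite{GL18}
improve the analysis for few colors, which brings the total down to
$O(n^{2/3}\log^{3/2}n)$.

Following work on the asynchronous process~\cite{CMRSS25}, Shimizu and
Shiraga~\cite{SS25} obtain $O(\sqrt n\log^2n)$ without the coupling. They show
that the $\ell_2$-norm of the configuration becomes large and stays large, that
one of any two strong colors then becomes weak, and that weak colors vanish. These
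steps rely on a Freedman-type martingale inequality. D'Archivio~\cite{DAr26}
builds on their theorems to determine the consensus time of every configuration up
to logarithmic factors.

Closest to our argument is the analysis of $h$-\textsc{Majority} by d'Amore,
Rybicki, Shimizu, Shiraga, and Vacus~\cite{dRSSV26}. They capture both the
creation and the growth of a gap between two colors by one potential that
contracts in expectation. Their contraction lemma compares a largest color with a
rival of at least half its size, and it serves the second of three phases. The
first phase uses the \voter coupling, and the third uses martingale concentration.

\subsection{Contribution \& Approach}

We prove the main theorem of~\cite{BCEKMN17} in the following stronger form.
Theorems~\ref{thm:upper} and~\ref{thm:lower} give the explicit statements.

\begin{theorem}[Simplified]\label{thm:main}
On the complete graph with $n$ nodes, each of the following holds with
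probability at least $1-1/n$.
\begin{enumerate}[(i)]
\item From any configuration, \maj reaches consensus within $O(n^{2/3}\log n)$
      rounds, and hence within $O(n^{3/4}\log^{7/8}n)$ rounds.
\item From any configuration in which every color has $O(\log n)$ nodes,
      \twochoice needs $\Omega(n/\log n)$ rounds to reach consensus.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:model} to~\ref{sec:lower} contain the whole proof, which
invokes no earlier result on consensus processes. The new part is the proof
of~(i). Part~(ii) was already easy, and we give a condensed version of the
original argument. Appendix~\ref{app:sharper}, which is not needed for
Theorem~\ref{thm:main}, improves~(i) to $O(\sqrt n\log^{3/2}n)$. The best earlier
worst-case bound that we know for the synchronous process is
$O(\sqrt n\log^2 n)$~\cite{SS25,DAr26}.

\paragraph{Approach}
Consider two colors that have $m$ nodes together and whose supports differ by $d$.
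We track only the share $S$ of the larger color within the pair. Given the pair's
joint support after the next round, its split is binomial, and the other colors
cannot tilt it toward the smaller one. The potential $1-S^2$ then decreases for
three reasons.
\begin{enumerate}[(a)]
\item Sampling noise reduces it at rate $\Omega(1/m)$.
\item The update rule favors the larger color, which reduces it at rate
      $\Omega(d/n)$.
\item A near tie, with $d\le\sqrt m/9$, is broken by chance, which reduces it at
      rate $\Omega(1/\sqrt m)$.
\end{enumerate}
Whatever $m$ and $d$ are, one of these gives a rate of $\Omega(n^{-2/3})$.

Several ingredients are known. The union bound over pairs of colors is used
in~\cite{SS25}. A contracting pair potential and the growth of the ratio of two
colors both appear in~\cite{dRSSV26}. Effect~(a) is the classical loss of
heterozygosity in the Wright--Fisher model~\cite{Ewe04}, effect~(c) uses the
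fourth moment method~\cite{Ber97}, and the last step is standard multiplicative
drift~\cite{DG13}. What we add is a potential that contracts for every pair in
every configuration, up to the extinction of one of the two colors. This is what
removes the phases.

\section{Consensus Model \& Technical Framework}\label{sec:model}

This section fixes the model, defines the potential, and reduces one round of \maj
to a binomial experiment.

\subsection{Model and Notation}

There are $n\ge2$ nodes, and the colors are $1,\dots,n$. A \emph{configuration} is
a vector $c$ whose entry $c_i$, the \emph{support} of color $i$, counts the nodes
of that color. We write $c(t)$ for the configuration after $t$ rounds and $c'$ for
the random successor of a fixed configuration $c$. As in~\cite{BCEKMN17}, all
samples are independent and uniform over all $n$ nodes, including the sampling
node. A color with support $0$ is \emph{extinct} and remains so. Logarithms are
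natural.

Let $x=c/n$. Under \maj, the nodes choose their new colors independently. A node
takes color $i$ if it sees $i$ at least twice, or if it sees three distinct colors
and picks $i$ among them. As computed in~\cite{BCNPST14}, this has probability
\begin{equation}\label{eq:alpha}
\begin{aligned}
\alpha_i&=x_i^3+3x_i^2(1-x_i)+x_i\bigl((1-x_i)^2-(\|x\|_2^2-x_i^2)\bigr)\\
        &=x_if_i,\qquad\text{where } f_i:=1+x_i-\|x\|_2^2 .
\end{aligned}
\end{equation}
Note that $x_i\le f_i\le2$.

\subsection{Comparing Two Colors}

\begin{definition}[Pair Potential]
For two fixed colors $i\ne j$, let
\[
S(c):=\frac{\max\{c_i,c_j\}}{c_i+c_j}
\qquad\text{and}\qquad
\Phi(c):=1-S(c)^2,
\]
where $S(c):=1$ if both colors are extinct.
\end{definition}

If one of the two colors is extinct, then $\Phi(c)=0$. Otherwise
$1/n\le1-S(c)\le\Phi(c)\le1$. In the latter case we name the colors such that
$c_i\ge c_j\ge1$, and write
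\[
m:=c_i+c_j,\qquad d:=c_i-c_j,\qquad s:=S(c)=\frac12+\frac d{2m},\qquad
N:=c_i'+c_j' .
\]
The next lemma is all that the proof of Theorem~\ref{thm:main} uses about the
update probabilities.

\begin{lemma}\label{lem:pair}
Consider one round of \maj with $c_i\ge c_j\ge1$. Then $\E[N]\le2m$. Given $N$, we
have $c_i'\sim\Bin(N,q)$, where
\[
q:=\frac{\alpha_i}{\alpha_i+\alpha_j}\ \ge\ s+s(1-s)\,\frac d{2n}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:alpha}, $\E[N]=c_if_i+c_jf_j\le2m$. Given the set of nodes that take
color $i$ or $j$, each of them takes $i$ independently with probability $q$.
Finally, $f_i-f_j=d/n$, and so
\[
q-s=\frac{sf_i}{sf_i+(1-s)f_j}-s
   =\frac{s(1-s)(f_i-f_j)}{sf_i+(1-s)f_j}\ \ge\ s(1-s)\,\frac d{2n}.\qedhere
\]
\end{proof}

To break ties, we use a standard Khintchine-type inequality.

\begin{lemma}\label{lem:signs}
If $D$ is a sum of $r\ge1$ independent, identically distributed $\pm1$-variables,
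then $\E|D|\ge\sqrt{r/3}$.
\end{lemma}
\begin{proof}
Let $z$ be the mean of a summand and $u:=r(r-1)z^2$, so that $\E[D^2]=r+u$. A term
in the expansion of $D^4$ has mean $1$, $z^2$, or $z^4$, according to whether
zero, two, or four indices occur in it an odd number of times. There are at most
$3r^2$, $6r\cdot r(r-1)$, and $r^2(r-1)^2$ such terms, respectively. Hence
$\E[D^4]\le3r^2+6ru+u^2\le3\,\E[D^2]^2$. H\"older's inequality now gives
$(\E|D|)^2\ge\E[D^2]^3/\E[D^4]\ge\E[D^2]/3\ge r/3$.
\end{proof}

\section{Upper Bound for \maj}\label{sec:upper}

We prove part~(i) of Theorem~\ref{thm:main} in the following form.

\begin{theorem}\label{thm:upper}
From any configuration, the probability that \maj has not reached consensus after
$t$ rounds is at most $n^3\exp\bigl(-t/(54n^{2/3})\bigr)$. For
$t\ge216\,n^{2/3}\log n$, this is at most $1/n$.
\end{theorem}

We first quantify the three effects from the introduction and then combine them.

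\subsection{Analysis of One Round}

\begin{lemma}\label{lem:drop}
Consider one round of \maj with $c_i\ge c_j\ge1$. The expected drop
$\Delta:=\Phi(c)-\E[\Phi(c')]$ satisfies
\[
\text{\textup{(a)}}\ \ \Delta\ge\frac{\Phi(c)}{9m},\qquad
\text{\textup{(b)}}\ \ \Delta\ge\frac{d\,\Phi(c)}{6n},\qquad
\text{\textup{(c)}}\ \ \Delta\ge\frac{\Phi(c)}{12\sqrt m}
   \ \text{ if } d\le\frac{\sqrt m}9 .
\]
\end{lemma}
\begin{proof}
Let $S':=S(c')$, so that $\Delta=\E[S'^2]-s^2$. Since $s\ge1/2$, we have
$\Phi(c)=(1+s)(1-s)\le3s(1-s)$. By Lemma~\ref{lem:pair}, $\E[N+1]\le3m$.

If $N\ge1$, then $S'\ge c_i'/N$, and the second moment of the binomial
distribution gives
\[
\E[S'^2\mid N]\ \ge\ q^2+\frac{q(1-q)}{N+1}.
\]
We wrote $N+1$ instead of $N$ so that this also holds for $N=0$, where $S'=1$. By
Jensen's inequality,
\begin{equation}\label{eq:second}
\E[S'^2]\ \ge\ q^2+\frac{q(1-q)}{3m}=\Bigl(1-\frac1{3m}\Bigr)q^2+\frac q{3m}.
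\end{equation}

\smallskip\noindent(a) The right-hand side of~\eqref{eq:second} increases with
$q$, and $q\ge s$. Thus $\Delta\ge s(1-s)/(3m)\ge\Phi(c)/(9m)$.

\smallskip\noindent(b) By~\eqref{eq:second}, $q+s\ge1$, and Lemma~\ref{lem:pair},
\[
\Delta\ \ge\ q^2-s^2\ \ge\ q-s\ \ge\ s(1-s)\,\frac d{2n}\ \ge\ \frac{d\,\Phi(c)}{6n}.
\]

\smallskip\noindent(c) Given $N\ge1$, the difference $D:=c_i'-c_j'$ is distributed
as a sum of $N$ independent, identically distributed signs. Moreover,
$S'^2=\bigl(\frac12+\frac{|D|}{2N}\bigr)^2\ge\frac14+\frac{|D|}{2N}$.
Lemma~\ref{lem:signs} yields
\[
\E[S'^2\mid N]\ \ge\ \frac14+\frac1{2\sqrt{3(N+1)}},
\]
which again holds for $N=0$ as well. By Jensen's inequality,
$\E[S'^2]\ge\frac14+\frac1{6\sqrt m}$. On the other hand, $d\le\sqrt m/9$ implies
\[
s^2=\frac14+\frac d{2m}+\frac{d^2}{4m^2}\ \le\ \frac14+\frac{3d}{4m}
   \ \le\ \frac14+\frac1{12\sqrt m}.
\]
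Hence $\Delta\ge1/(12\sqrt m)\ge\Phi(c)/(12\sqrt m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:finish}

Fix two colors. We claim that every configuration $c$ satisfies
\begin{equation}\label{eq:contract}
\E[\Phi(c')]\ \le\ \Bigl(1-\frac1{54\,n^{2/3}}\Bigr)\Phi(c).
\end{equation}
If one of the colors is extinct, both sides are $0$. Otherwise we apply
Lemma~\ref{lem:drop}. Part~(a) gives the claim if $m\le n^{2/3}$, and part~(b)
gives it if $d\ge n^{1/3}/9$. In the remaining case $d<n^{1/3}/9<\sqrt m/9$, and
part~(c) gives it because $m\le n$.

Iterating~\eqref{eq:contract}, we get $\E[\Phi(c(t))]\le\exp(-t/(54n^{2/3}))$. As
long as both colors are present, $\Phi\ge1/n$. By Markov's inequality, both survive
$t$ rounds with probability at most $n\exp(-t/(54n^{2/3}))$. If there is no
consensus after $t$ rounds, then some pair of colors has survived, and there are
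fewer than $n^2$ pairs.\qed

\section{Lower Bound for \twochoice}\label{sec:lower}

We prove the detailed lower bound of~\cite{BCEKMN17}. The idea of counting the
nodes that see a fixed color twice is theirs. We only replace their auxiliary
process and coupling by one exponential moment.

\begin{theorem}\label{thm:lower}
Start \twochoice from any configuration, and let $\ell:=\max_ic_i(0)$. Let
$\gamma\ge8$ and $L:=\max\{2\ell,\gamma\log n\}$. Then
\[
\Pr\Bigl[\max_ic_i(t)>L\text{ for some }t\le\frac n{\gamma L}\Bigr]\le\frac1n .
\]
\end{theorem}
\begin{proof}
Fix a color $i$. If $c_i(t-1)\le L$, let $G_t$ be the number of nodes whose two
samples in round $t$ both have color $i$. Otherwise let $G_t:=0$. Given the earlier
rounds, $G_t\sim\Bin(n,p)$ for some $p\le(L/n)^2$. The conditional mean of
$e^{G_t}$ is therefore $(1+(e-1)p)^n\le\exp(2L^2/n)$. Hence
$G:=\sum_{1\le t\le n/(\gamma L)}G_t$ satisfies
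$\E[e^G]\le e^{2L/\gamma}\le e^{L/4}$.

A node can join color $i$ only by seeing it twice. So if the support of $i$ exceeds
$L$ within $n/(\gamma L)$ rounds, then $G\ge L-\ell\ge L/2$. By Markov's
inequality, this has probability at most $e^{L/4-L/2}\le n^{-2}$. A union bound
over the colors completes the proof.
\end{proof}

Take $\gamma=8$. If $\ell=O(\log n)$, then $L=\Theta(\log n)$, which is less than
$n$ for large $n$. With probability at least $1-1/n$, there is then no consensus
within $n/(8L)=\Omega(n/\log n)$ rounds. This is part~(ii) of
Theorem~\ref{thm:main}, whose proof is now complete.

\section{Conclusion \& Future Work}

The separation of \maj from \twochoice follows from two one-round estimates: one
for a pair of colors and one for a single color. We close with two questions.

\paragraph{Logarithmic Factors}
Some configurations require $\Omega(\sqrt{n/\log n})$ rounds of \maj~\cite{SS25},
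so the bound in Appendix~\ref{app:sharper} is within a factor $O(\log^2n)$ of the
true worst case. Our potentials depend on the share $S$ alone. Can a potential that
also depends on the joint support narrow this gap?

\paragraph{Finer Statements}
Our upper bounds are the same for all initial configurations. They do not recover
the faster convergence known for few colors or for a large initial
support~\cite{GL18,SS25,DAr26}. We also bypass the stochastic domination by \voter
from~\cite{BCEKMN17} and do not reprove it. It would be interesting to have equally
short proofs of these results.

\appendix

\section{A Sharper Bound for \maj}\label{app:sharper}

Lemma~\ref{lem:drop} is weakest when the gap $d$ is too large for part~(c) but
still too small for part~(b) to help much. A second term in the potential, more
strongly curved near a tie, covers this range.

\begin{theorem}\label{thm:sharper}
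Let $n\ge3$ and $\rho:=\sqrt{n\log n}$. From any configuration, the probability
that \maj has not reached consensus after $t$ rounds is at most
$n^3\exp(-t/(6400\rho))$. In particular, $O(\sqrt n\log^{3/2}n)$ rounds suffice
with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
Fix two colors. Let $\varepsilon:=1/\log n<1$ and $h(u):=|u|^{1+\varepsilon}$, and
define
\[
\Psi:=\Phi+1-h(2S-1).
\]
Since $0\le1-h(2S-1)\le4S(1-S)\le2\Phi$, we have $\Phi\le\Psi\le3\Phi$. Also
$\Psi\le2$. We show that, in every configuration $c$, the expected drop of $\Psi$
is at least $\Psi(c)/(6400\rho)$. The theorem then follows as in
Section~\ref{sec:finish}, because $\binom n2\cdot2n\le n^3$.

We may assume $c_i\ge c_j\ge1$. Put $y:=2s-1=d/m$ and $z:=2q-1\ge y$. Given
$N\ge1$, the difference $D=c_i'-c_j'$ is a sum of $N$ independent signs of mean
$z$, and $2S(c')-1=|D|/N$. By Jensen's inequality,
\[
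g(N):=\E\bigl[h(2S(c')-1)\bigm|N\bigr]-h(y)\ \ge\ 0,
\]
and likewise $g(0)=1-h(y)\ge0$. The expected drop of $\Psi$ is $\Delta+\E[g(N)]$,
a sum of two nonnegative terms.

If $m\le4n/\rho$, or $d\ge n/\rho$, or $d\le\sqrt m/9$, then Lemma~\ref{lem:drop}
and $\rho^2\ge n$ give $\Delta\ge\Phi(c)/(36\rho)\ge\Psi(c)/(108\rho)$, which
suffices. So assume that
\[
\sqrt m/9<d<n/\rho<m/4 .
\]
Then $1/n\le y<1/4$. With $\sigma:=x_i+x_j$ and $\beta:=1-\|x\|_2^2\ge0$,
Equation~\eqref{eq:alpha} gives $\alpha_i-\alpha_j=y\sigma(\beta+\sigma)$ and
$\alpha_i+\alpha_j\ge\sigma(\beta+\sigma/2)$. Their quotient is $z$, so
\[
1/n\le y\le z\le2y<1/2 .
\]

Condition on a value $N\ge1$ and let $W:=D/N-z$, which has mean $0$. We first bound
$\E|W|$ from below. Let $D^*$ be an independent copy of $D$. Then $(D-D^*)/2$ is a
sum of $K$ fair signs, where $K\sim\Bin(N,(1-z^2)/2)$ counts the positions in which
the two copies differ. The triangle inequality, Lemma~\ref{lem:signs}, and $K\le N$
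give
\[
\E|W|\ \ge\ \frac{\E|D-D^*|}{2N}\ \ge\ \frac{\E\sqrt{K/3}}N
     \ \ge\ \frac{\E[K]}{N\sqrt{3N}}=\frac{1-z^2}{2\sqrt{3N}}\ \ge\ \frac1{5\sqrt N}.
\]
Next, $h'$ is absolutely continuous. For $u\ne0$ between $z$ and $z+W$, we have
\[
h''(u)\ \ge\ \varepsilon\,(z+|W|)^{\varepsilon-1}\ \ge\ \frac\varepsilon{e\,(z+|W|)},
\]
because $z^\varepsilon\ge n^{-\varepsilon}=1/e$. Taylor's formula with integral
remainder yields
\[
h(z+W)\ \ge\ h(z)+h'(z)W+\frac\varepsilon{2e}\cdot\frac{W^2}{z+|W|}.
\]
The function $v\mapsto v^2/(z+v)$ is convex and increasing for $v\ge0$, and
$h(z)\ge h(y)$. Taking expectations and using Jensen's inequality, we obtain
\[
g(N)\ \ge\ \frac\varepsilon{2e\,(25Nz+5\sqrt N)} .
\]
For $1\le N\le4m$, we have $25Nz+5\sqrt N\le200d+10\sqrt m\le290d$, and thus
$g(N)\ge\varepsilon/(1600d)$. The same bound holds for $g(0)\ge3/4$. By
Lemma~\ref{lem:pair} and Markov's inequality, $N\le4m$ has probability at least
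$1/2$. Therefore
\[
\E[g(N)]\ \ge\ \frac\varepsilon{3200\,d}\ \ge\ \frac{\varepsilon\rho}{3200\,n}
        =\frac1{3200\,\rho}\ \ge\ \frac{\Psi(c)}{6400\,\rho}.\qedhere
\]
\end{proof}

\end{document}
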